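# One Short of Full Rank: Uniform Bounds on the Jacobian of Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen's analysis of feedforward networks excludes suboptimal local minima if the Jacobian has full rank at all weights. It recommends full-rank weight matrices and at least as many weights as training targets. This work determines how much rank such principles secure for tanh and Sigmoid networks with non-increasing widths. The bounds hold for almost every set of $T$ inputs, simultaneously for all weights in an explicit open dense set, so the weights may depend on the data. At any fixed depth and output dimension, the rank is maximal up to an error of lower order than the number of weights. For a scalar output and one hidden layer somewhat wider than half the input dimension, the rank is at least $T-1$ once that layer has $2T$ weights. Examples show that $T-1$ cannot be replaced by $T$, and that the factor two is asymptotically optimal. More generally, with $\tau<1$ samples per weight, the worst-case loss of rank is asymptotically $\lfloor 1/(1-\tau)\rfloor$, away from the jumps of this function. The proofs rest on the Ax–Schanuel theorem.

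**Index Terms.** Multilayer Perceptrons (MLPs), critical point analysis, Jacobian rank, Khatri–Rao product, Ax–Schanuel theorem.

## 1 Introduction

The gradient of the training loss of a Multilayer Perceptron (MLP) is the product of a Jacobian matrix $\mathbf P(\mathbf W)$ and a vector of errors. Shen [1] observes that all critical points are global minima if $\mathbf P(\mathbf W)$ has rank $Tn_L$ at every weight $\mathbf W$, where $T$ is the number of samples and $n_L$ the number of outputs. This leads to several design principles, including full-rank weight matrices and a number of weights $N_{net}\ge Tn_L$. However, for non-increasing widths, the general rank bound in [1, Proposition 3] is vacuous once $T$ reaches the sum of the input and output dimensions.

One line of work obtains full rank from a large layer. The analyses in [2, 3] use linearly independent inputs, or a layer with about one unit per sample. Another line needs only about one weight per sample, up to logarithmic factors, but treats random or generic weights [4, 5, 6]. Such results leave out the weights of interest here, since every critical point with non-zero error lies in their exceptional set. For piecewise linear activations, full rank is known under random multiplicative perturbations of the units [7], and in most activation regions [8].

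The closest result is due to Grohs and Trödler [9]. For tanh networks of any architecture and almost every set of $2N_{net}+1$ samples, they prove that the Jacobian has rank $N_{net}$ at all regular parameters at once. The underlying dimension count goes back to [10, 11]. It sacrifices one sample per weight, and so gives nothing when $T\le N_{net}$. For one hidden layer, discarding units turns it into a bound of about $T/2$.

In this work, we prove bounds that are uniform in the weights and remain nearly maximal when $Tn_L\le N_{net}$. For one hidden layer, we determine the worst-case rank exactly over a wide range. The main tool is Ax's theorem [12], which shows that the activations stay almost algebraically independent, however the weights depend on the inputs. Its use for bounding the dimension of exponential systems is familiar from model theory [13].

## 2 Learning with pyramidal MLPs

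We use the model of [1], with $L\ge2$ layers and widths $n_0\ge n_1\ge\dots\ge n_L$. For an input $\phi_0=x$ and weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$, set
$$\phi_l=\sigma(z_l),\quad z_l=W_l^\top\phi_{l-1}-b_l\quad(1\le l<L),\qquad F(\mathbf W,x)=W_L^\top\phi_{L-1}.$$
The biases $b_l$ are arbitrary fixed constants. Throughout, $\sigma$ is tanh or the Sigmoid $1/(1+e^{-z})$. The numbers of weights and units are
$$N_{net}=\sum_{l=1}^L n_{l-1}n_l,\qquad \nu=\sum_{l=0}^L n_l .$$

Let $\Psi_L=I_{n_L}$ and $\Psi_l=\operatorname{diag}(\sigma'(z_l))W_{l+1}\Psi_{l+1}$. Stacking the blocks $\Psi_l\otimes\phi_{l-1}$ gives the transposed derivative $P(\mathbf W,x)\in\mathbb R^{N_{net}\times n_L}$ of $F$ in $\mathbf W$. For a sample matrix $X\in\mathbb R^{T\times n_0}$ with rows $x_i^\top$, put
$$\mathbf P(\mathbf W)=[P(\mathbf W,x_1),\dots,P(\mathbf W,x_T)].$$
The loss $\mathcal J(\mathbf W)=\frac1T\sum_iE(F(\mathbf W,x_i),y_i)$ has gradient $\frac1T\mathbf P(\mathbf W)\boldsymbol\varepsilon(\mathbf W)$, where $\boldsymbol\varepsilon$ collects the gradients of the error function $E$ at the $T$ outputs.

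**Definition 1 (Admissible weights).** The weight $\mathbf W$ is *admissible* if $W_1$ has rank $n_1$ and, for each $l\ge2$, any $n_l$ rows of $W_l$ are linearly independent.

**Remark 1.** For a square layer, this is the full-rank condition of [1, Principle 3]. For a scalar output layer, it says that no output weight vanishes. Some such addition is necessary: with one hidden layer and a single non-zero output weight, the rank is at most $n_0+n_1$.

## 3 Rank analysis of deep MLPs

Data-dependent weights can place the samples on special submanifolds of the input space. The first result shows that a submanifold of small codimension still detects almost all directions in weight space. The proofs of the proposition and the theorems are given in the appendices.

**Proposition 1.** Let $\mathbf W$ be admissible, let $Y\subset\mathbb R^{n_0}$ be a non-empty analytic submanifold of codimension at most $h$, and let $r:Y\to\mathbb R^{n_L}\setminus\{0\}$ be analytic. Then
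$$\dim\operatorname{span}\{P(\mathbf W,x)r(x):x\in Y\}\ \ge\ N_{net}-(h+n_L-1)L\nu .$$

**Theorem 1 (Uniform rank bound).** For almost every $X$, every admissible $\mathbf W$ and every integer $h\ge0$ satisfy
$$\operatorname{rank}\mathbf P(\mathbf W)\ \ge\ \min\Big\{N_{net}-(h+n_L-1)L\nu,\ \ n_L\Big(T-\frac{N_{net}}{h+1}\Big)\Big\}.\tag{1}$$

**Corollary 1.** For almost every $X$ and every admissible $\mathbf W$,
$$\operatorname{rank}\mathbf P(\mathbf W)\ \ge\ \min\{N_{net},Tn_L\}-2\sqrt{n_LL\nu N_{net}} .$$
If moreover $Tn_L\le(1-\eta)N_{net}$ with $\eta N_{net}\ge2n_LL\nu$, then
$$\operatorname{rank}\mathbf P(\mathbf W)\ \ge\ n_L\,(T-2L\nu/\eta).$$

*Proof.* The first bound is trivial if $n_LL\nu>N_{net}$. Otherwise take $h=\lfloor\sqrt{n_LN_{net}/(L\nu)}\rfloor$ in (1). For the second, take $h=\lfloor\eta N_{net}/(L\nu)\rfloor-n_L+1$, so that $h+1\ge\eta N_{net}/(2L\nu)$. ∎

**Remark 2.** Fix $L$ and $n_L$, and let all other layers have width $n$. Then $N_{net}$ is of order $n^2$. The loss of rank is always $O(n^{3/2})$, and it is $O(n)$ under any fixed factor of over-parameterisation. For $n_L=1$, the case $h=0$ of (1) is the classical count $\min\{N_{net},T-N_{net}\}$.

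## 4 Case study: MLPs with one hidden layer

Consider now the architecture $\mathcal F(d,m,1)$, with $d$ inputs, $m\le d$ hidden units and a scalar output. Thus $N_{net}=m(d+1)$. Denote the corank by
$$\kappa(\mathbf W)=T-\operatorname{rank}\mathbf P(\mathbf W).$$

### 4.1 The worst-case rank

**Theorem 2 (Corank bound).** Let $5\le m\le d$. For almost every $X$, every admissible $\mathbf W$ has the following properties.

1. If $md\ge2T-3$, then $\kappa(\mathbf W)\le1+d/(m-1)$.
2. If $2m\ge d+3$, and $\kappa(\mathbf W)\ge c$ for an integer $2\le c\le\max\{2,m/8\}$, then
$$T\ \ge\ (1-1/c)\,md+c.\tag{2}$$

In particular, $\operatorname{rank}\mathbf P(\mathbf W)\ge T-1$ whenever $2m\ge d+3$ and $md\ge2T-3$.

The following examples occur on open sets of samples, so no further genericity assumption on the data removes them.

**Theorem 3 (Examples).** Let $\sigma=\tanh$, let the biases be zero, and let $m\le d$ and $c\ge1$.

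1. If $c\le m$ and $T\ge(1-1/c)md+(3c+2)d$, then every $X$ in some non-empty open set has an admissible $\mathbf W$ with $\kappa(\mathbf W)\ge c$.
2. If $m(2c+1)\le d+c\le T$, then every $X$ of rank $d$ has an admissible $\mathbf W$ with $\kappa(\mathbf W)\ge c$.

Part 2 shows that the order $d/m$ in Theorem 2 is correct. Hence a width proportional to $d$ is necessary for a bounded corank. Part 1 matches (2). To state this, let $\kappa^*$ be the least integer that bounds $\kappa(\mathbf W)$ for almost every $X$ and all admissible $\mathbf W$.

**Corollary 2 (Exact worst-case corank).** Let $\sigma=\tanh$, let the biases be zero, and let $\max\{5,(d+3)/2\}\le m\le d$.

1. If $5d\le T\le(md+3)/2$, then $\kappa^*=1$.
2. If $d\to\infty$ and $T/N_{net}\to\tau\in(0,1)$, where $1/(1-\tau)$ is not an integer, then eventually
$$\kappa^*=\Big\lfloor\frac1{1-\tau}\Big\rfloor .$$

*Proof.* Apply Theorem 3(1) with $c$ and Theorem 2(2) with $c+1$. In the first case $c=1$. In the second, $c$ is the integer with $1-\frac1c<\tau<1-\frac1{c+1}$. ∎

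**Remark 3.** For the tanh network $\mathcal F(784,500,1)$ with zero biases and $60000$ samples, the best guarantee is therefore rank $59999$. Inequality (2) can be written as $c(md-T+c)\le md$. Its left side is the codimension of the $md\times T$ matrices of corank $c$, and its right side is the number of hidden weights. It is thus the condition that transversality predicts for an unstructured family of matrices.

### 4.2 Critical points and Hessians

Suppose, as in [1, Principle 1], that every critical point of $E(\cdot,y)$ is a global minimum. For pairwise distinct $\lambda_1,\dots,\lambda_T>0$, define the reweighted loss $\mathcal J_\lambda=\frac1T\sum_i\lambda_iE(F(\mathbf W,x_i),y_i)$.

**Corollary 3.** Let $\max\{5,(d+3)/2\}\le m\le d$ and $md\ge2T-3$. For almost every $X$, the following hold for all labels, all such $\lambda$ and all admissible $\mathbf W$.

1. If $\mathbf W$ is critical for both $\mathcal J$ and $\mathcal J_\lambda$, then $\boldsymbol\varepsilon(\mathbf W)=0$, and $\mathbf W$ is a global minimum.
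2. If $\boldsymbol\varepsilon(\mathbf W)=0$ and $E$ has positive second derivative at each output, then the Hessian of $\mathcal J$ has rank $T-1$ or $T$.

*Proof.* In part 1, both $(\varepsilon_i)_i$ and $(\lambda_i\varepsilon_i)_i$ lie in a kernel of dimension at most one. Hence at most one $\varepsilon_i$ is non-zero. Almost surely all $x_i\ne0$, so no column of $\mathbf P$ vanishes, and $\boldsymbol\varepsilon=0$. In part 2, the Hessian is $\mathbf PD\mathbf P^\top$ with $D$ positive diagonal. ∎

**Remark 4.** One loss does not suffice to force $\boldsymbol\varepsilon=0$. If $r\neq0$ is a kernel vector from Theorem 3, the labels $y_i=F(\mathbf W,x_i)-r_i$ make $\mathbf W$ a critical point of the squared loss with non-zero error. Part 2 shows that the upper bound on the Hessian rank in [1, Proposition 4] is attained to within one.

## 5 Conclusion

For generic samples and admissible weights, the design principles of [1] secure nearly all of the rank that they aim for. With one hidden layer and twice as many weights as samples, they secure exactly $T-1$ in the range of Corollary 2. These results concern exact ranks and give no bounds on singular values. It remains open whether deep networks also have bounded corank, and whether the results extend to algebraic activations such as the Bent identity.

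## Appendix A. Analytic sections and transcendence degree

**Lemma 1.** Fix $\rho$. Suppose that the set of $X$ having an admissible $\mathbf W$ with $\operatorname{rank}\mathbf P(\mathbf W)\le\rho$ is not a null set. Then such a weight can be chosen as an analytic function $\mathbf W(X)$ on a non-empty connected open set $\Omega$.

*Proof.* The pairs $(X,\mathbf W)$ in question form an open subset of a real analytic set, hence a countable union of analytic manifolds [14]. By Sard's theorem, the projection of one of them to $X$ is a submersion at some point. Take a local section. ∎

Let $K$ be the fraction field of the real analytic functions on a connected open set. For finite tuples $a,b$ in $K$, write $\operatorname{td}(a/b)$ for the transcendence degree of $\mathbb R(a,b)$ over $\mathbb R(b)$. We use the following standard facts.

- We have $\operatorname{td}(a,b)=\operatorname{td}(b)+\operatorname{td}(a/b)$.
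- A vector in a $p$-dimensional affine subspace defined over $\mathbb R(b)$ has transcendence degree at most $p$ over $b$.
- A $c$-dimensional subspace $R\subset K^s$, identified with the entries of its reduced echelon basis, has $\operatorname{td}(R)\le c(s-c)$.

For a tuple $a$ of analytic functions, let $\operatorname{rk}(a)$ be the maximal rank of its differential.

**Ax's theorem** [12, Theorem 3]. If the analytic functions $z_1,\dots,z_\ell$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{td}(z,e^z)\ge\ell+\operatorname{rk}(z)$.

**Lemma 2.** Let $y,z$ be tuples of analytic functions with all entries of $z$ in $\mathbb R(y,\sigma(z))$. Let $\ell$ be the dimension of the $\mathbb Q$-span of $z$ modulo constants. Then
$$\operatorname{td}(y,\sigma(z))\ge\ell+\operatorname{rk}(y),\qquad \operatorname{td}(y/\sigma(z))\ge\operatorname{rk}(y).$$

*Proof.* Each of $\sigma(z_j)$ and $e^{z_j}$ is algebraic over the other. Ax's theorem, applied to a basis chosen among the $z_j$, gives $\operatorname{td}(z,\sigma(z))\ge\ell+\operatorname{rk}(z)$. A function algebraic over a tuple has its differential in the $K$-span of the differentials of that tuple. So adjoining $y$ raises the transcendence degree by at least $\operatorname{rk}(y,z)-\operatorname{rk}(z)$. This proves the first inequality.

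All $e^{z_j}$ are algebraic over the exponentials of the basis. Hence $\operatorname{td}(\sigma(z))\le\ell$, which gives the second. ∎

## Appendix B. Proof of Proposition 1

Put $k=h+n_L-1$. We may assume $h<n_0$, since $N_{net}\le n_0\nu$. Shrink $Y$ to a connected chart, and rescale $r$ so that one coordinate equals one. Regard all layer outputs as functions on $Y$, and define
$$K_l=\mathbb R(r,\phi_l,\dots,\phi_{L-1}),\qquad K_L=\mathbb R(r),\qquad \psi_l=\Psi_lr .$$
Since $\sigma'$ is a quadratic polynomial in $\sigma$, the entries of $\psi_l$ lie in $K_l$. By admissibility, $\psi_l\ne0$.

**Step 1: each layer is almost independent of the later ones.** The map $x\mapsto\phi_{l-1}$ is a submersion on $\mathbb R^{n_0}$. Its restriction to $Y$ therefore has rank at least $n_{l-1}-h$. Apply Lemma 2 with $y=\phi_{l-1}$ and $z=(z_l,\dots,z_{L-1})$. Since $\operatorname{td}(r)\le n_L-1$, we get
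$$\operatorname{td}(\phi_{l-1}/K_l)\ge n_{l-1}-k\qquad(1\le l\le L).\tag{3}$$

**Step 2: the vectors $\psi_l$ satisfy few linear relations.** Let $\mathcal R_l=\{a\in\mathbb R^{n_l}:a^\top\psi_l\equiv0\}$ and $e_l=\dim\mathcal R_l$. Then $e_l<n_l$, and in particular $e_L\le k$.

For $l<L$, put $g=W_{l+1}\psi_{l+1}$, whose entries lie in $K_{l+1}$. An entry $g_j$ vanishes identically exactly when row $j$ of $W_{l+1}$ lies in $\mathcal R_{l+1}$. Any $e_{l+1}+1\le n_{l+1}$ rows are independent, so at most $e_{l+1}$ entries vanish. For every other $j$, the identity $\psi_{l,j}=\sigma'(z_{l,j})g_j$ makes $\phi_{l,j}$ algebraic over $K_{l+1}(\psi_l)$. By (3),
$$n_l-e_l\ \ge\ \operatorname{td}(\psi_l/K_{l+1})\ \ge\ n_l-k-e_{l+1}.$$
Hence $e_l\le(L-l+1)k$.

**Step 3: the orthogonal complement is small.** The complement of the span consists of the real tuples $(U_1,\dots,U_L)$ with
$$\sum_l\phi_{l-1}^\top U_l\psi_l\equiv0 .$$
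Consider those with $U_1=\dots=U_{l-1}=0$. All terms of index greater than $l$ lie in $K_l$. So $U_l\psi_l$ belongs to
$$\Lambda_l=\{a\in K_l^{n_{l-1}}:\phi_{l-1}^\top a\in K_l\}.$$
By (3), $\dim_{K_l}\Lambda_l\le k$. Choose at most $k$ coordinates on which the projection of $\Lambda_l$ is injective. If the corresponding rows of $U_l$ vanish, then $U_l\psi_l=0$, and every row of $U_l$ lies in $\mathcal R_l$. The possible $U_l$ thus form a space of dimension at most $kn_l+e_ln_{l-1}$. Summing over $l$, the complement has dimension at most
$$k\sum_{l=1}^L\big(n_l+(L-l+1)n_{l-1}\big)\le kL\nu .\qquad∎$$

## Appendix C. Proof of Theorem 1

Fix $h$, and suppose that (1) fails on a set of $X$ that is not null. Lemma 1 gives an analytic admissible $\mathbf W(X)$ violating (1) throughout an open set $\Omega$.

For $0\le i\le T$, let $q_i$ be the rank of the differential of
$$\pi_i:X\mapsto(\mathbf W(X),x_1,\dots,x_i),$$
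and let $C_i$ be the span of the columns of $\mathbf P$ belonging to the first $i$ samples. Shrink $\Omega$ so that all $q_i$ and $\dim C_i$ are constant. The integers $h_i=n_0-(q_i-q_{i-1})$ are non-negative. Since $q_T=Tn_0$,
$$\sum_{i=1}^Th_i=q_0\le N_{net}.\tag{4}$$

Call $i$ *defective* if $\dim C_i-\dim C_{i-1}<n_L$. On a fibre of $\pi_{i-1}$, both $\mathbf W$ and $C_{i-1}$ are fixed, and the map $X\mapsto x_i$ has constant rank $n_0-h_i$. Locally, its image is an analytic submanifold $Y$ of codimension $h_i$.

If $i$ is defective, then $P(\mathbf W,x)$ modulo $C_{i-1}$ has constant rank less than $n_L$ on $Y$. After shrinking $Y$, there is an analytic $r(x)\ne0$ with $P(\mathbf W,x)r(x)\in C_{i-1}$. If $h_i\le h$, Proposition 1 would give $\dim C_{i-1}\ge N_{net}-(h+n_L-1)L\nu$, and (1) would hold.

So every defective index has $h_i\ge h+1$. By (4), there are at most $N_{net}/(h+1)$ of them. Every other index adds $n_L$ to the rank, so (1) holds, a contradiction. ∎

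## Appendix D. Proof of Theorem 2

By Lemma 1, it suffices to treat an analytic admissible $\mathbf W(X)$ on a connected open set $\Omega$, and to prove the bounds for the dimension of the kernel $\mathcal N\subset K^T$ of $\mathbf P$. Here $K$ is the function field of $\Omega$. The entries of $X$ are algebraically independent in $K$, so any $d$ rows of $X$ are independent.

Write $z_{ij}=w_j^\top x_i-b_j$, where $w_j$ is column $j$ of $W_1$. Put $Z=(z_{ij})$ and $A=\sigma'(Z)$. All entries of $A$ are non-zero. As the output weights are non-zero, $r\in\mathcal N$ if and only if
$$\sum_ir_iA_{ij}x_i=0\quad\text{and}\quad\sum_ir_i\sigma(z_{ij})=0\qquad(1\le j\le m).\tag{5}$$
In particular, every non-zero $r\in\mathcal N$ has more than $d$ non-zero entries. A subscript $S$ will denote restriction to the rows in $S$, and $\circ$ the entrywise product.

**Step 1: the matrix $A$ is almost independent of $X$.** Let the $\mathbb Q$-span of the $z_{ij}$ modulo constants have dimension $Tm-\delta$. Then there are $\delta$ independent rational $T\times m$ matrices $Q$ for which $\langle QW_1^\top,X\rangle$ is constant. They remain independent over $\mathbb R(W_1)$, and $Q\mapsto QW_1^\top$ is injective because $W_1$ has rank $m$. So $X$ satisfies $\delta$ independent affine equations over $\mathbb R(W_1)$, and
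$$\operatorname{td}(X,W_1)\le md+Td-\delta .$$
Lemma 2 with $y=(X,W_1)$ gives $\operatorname{td}(X,W_1,\sigma(Z))\ge Tm-\delta+Td$. The entries of $A$ and $\sigma(Z)$ are algebraic over each other. Subtracting gives $\operatorname{td}(A/X)\ge\operatorname{td}(A/X,W_1)\ge Tm-md$. Deleting a row lowers this by at most $m$. Hence every set $S$ of $s$ samples satisfies
$$\operatorname{td}(A_S/X)\ge m(s-d).\tag{6}$$

**Step 2: a counting inequality.** Let $R\subset\mathcal N$ have dimension $c$ and be supported in $S$. Let $V\subset K^S$ be the column space of $X_S$. Define
$$R*V=\operatorname{span}\{r\circ v:r\in R,\ v\in V\},\qquad \Delta=sd-\operatorname{td}(X_S/R).$$
By (5), every column of $A_S$ is orthogonal to $R*V$. Together with (6), this yields
$$sd+m(s-d)\le\operatorname{td}(X_S,A_S)\le c(s-c)+(sd-\Delta)+m\big(s-\dim(R*V)\big).$$
Therefore
$$m\dim(R*V)+\Delta\ \le\ md+c(s-c).\tag{7}$$

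**Step 3: planes with small support.** Let $R\subset\mathcal N$ have a basis $r,r'$, and let $S$ be the union of their supports. We claim:
$$\text{if } md>2(s-2),\text{ then }A_S\text{ has rank one.}\tag{8}$$
Put
$$\mathcal K=\{(a,a')\in K^{2d}:r\circ X_Sa+r'\circ X_Sa'=0\},\qquad e=\dim\mathcal K .$$
Then $\dim(R*V)=2d-e$. Let $p=s-2d+e$ be the dimension of $(R*V)^\perp$, so that $p\ge\operatorname{rank}A_S\ge1$.

For $i\in S$, the map $(a,a')\mapsto r_ia+r'_ia'$ is injective on $\mathcal K$. Indeed, an element of its kernel has the form $(r'_iv,-r_iv)$, with $(r'_ir-r_ir')\circ X_Sv=0$. The first factor is a non-zero element of $\mathcal N$. It has more than $d$ non-zero entries, which forces $v=0$.

The sample $x_i$ is orthogonal to the image of this map. So it lies in a subspace of dimension $t=d-e$ defined over $\mathbb R(R,\mathcal K)$, if $r,r'$ is taken to be the echelon basis. In particular $t\ge1$. It follows that
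$$\operatorname{td}(X_S/R)\le e(2d-e)+s(d-e),$$
that is, $\Delta\ge ep$. Now (7) becomes
$$mt+(d-t)p\le2(s-2),\qquad\text{where } s=d+t+p .$$
Since $md>2(s-2)$, this forces $p\le m-1$. The inequality rearranges to
$$(p-2)(d-2)+t(m-p-2)\le0 .$$
Recall that $d\ge m\ge5$ and $1\le t\le d$. The left side is positive for $p=2$ and for $p=3$. For $p\ge4$ it is at least $2(d-2)-t>0$. So $p=1$, which proves (8).

**Step 4: proof of part 1.** In the situation of (8), we have $\operatorname{td}(A_S/X)\le s+m-1$. Then (6) gives
$$s-d\le1+\frac d{m-1}.\tag{9}$$
By the first equation in (5), the elements of $\mathcal N$ supported in $S$ form a space of dimension at most $s-d$.

Suppose that $\dim\mathcal N\ge2$ and $md\ge2T-3$. As $K$ is infinite, some plane $R\subset\mathcal N$ has the same support as $\mathcal N$. Then (8) applies, and $\dim\mathcal N\le s-d\le1+d/(m-1)$.

**Step 5: proof of part 2 for $c=2$.** From now on $2m\ge d+3$. We show:
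$$\text{every plane in }\mathcal N\text{ has support of size at least }md/2+2.\tag{10}$$
Otherwise (8) and (9) apply. Since $d/(m-1)<2$, we get $s=d+2$.

Write $\sigma(z)=\alpha+\beta\tanh(\gamma z)$ and $\theta_{ij}=\tanh(\gamma z_{ij})$. As $A_S$ has rank one,
$$\theta_{ij}^2=1-u_iv_j\qquad(i\in S),$$
with all $u_i,v_j$ non-zero and $u_{i_0}=1$ for a chosen $i_0\in S$. Comparing dimensions gives $R=\{r:u\circ r\in V^\perp\}$. This space is defined over $K_0=\mathbb R(X,u)$.

Suppose that some $v_j$ is transcendental over $K_0$. The polynomials $1-u_iv_j$ with distinct $u_i$ are distinct primes of $K_0[v_j]$. Their square roots, together with $1$, are therefore linearly independent over $K_0$. Equal values of $u_i$ give equal $\theta_{ij}$ up to sign. Define $\xi_i=\theta_{ij}/\theta_{i_0j}=\pm1$ if $u_i=1$, and $\xi_i=0$ otherwise.

Apply the second equation in (5) to a basis of $R$ over $K_0$. The coefficient of $\theta_{i_0j}$ gives $\sum_i\xi_ir_i=0$ for all $r\in R$. Since $u_i=1$ on the support of $\xi$, this means $\xi\in V$. But the column space of a $(d+2)\times d$ matrix with algebraically independent entries contains no non-zero constant vector.

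Hence every $v_j$ is algebraic over $K_0$, and $\operatorname{td}(A_S/X)\le s-1=d+1$. This contradicts (6), which gives $\operatorname{td}(A_S/X)\ge2m$. So (10) holds, and with it (2) for $c=2$.

**Step 6: proof of part 2 for $3\le c\le m/8$.** Take $R\subset\mathcal N$ of dimension $c$, and $S=\{1,\dots,T\}$.

If some non-zero $r_0\in R$ has fewer than $md/4$ non-zero entries, let $S'$ be the complement of its support. Otherwise let $S'=S$. Denote restriction to $S'$ by a prime, and put $c'=\dim R'$. By (10), $c'=c-1$ in the first case, while $c'=c$ in the second. In both cases, again by (10), every non-zero vector of $R'$ has at least $md/4$ non-zero entries. In the first case, $r_0*V$ has dimension $d$ and restricts to zero. Thus, in both cases,
$$\dim(R*V)\ge(c-c')d+\dim(R'*V').$$

Let $x^1,\dots,x^d$ be the columns of $X$. Call column $a$ *dependent* if
$$r\circ x^a=\sum_{b<a}r^b\circ x^b\quad\text{on }S'$$
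for some $r,r^1,\dots,r^{a-1}\in R'$ with $r\ne0$. Let $e$ be the number of dependent columns. Every other column adds $c'$ to $\dim(R'*V')$, so $\dim(R*V)\ge c(d-e)$.

A relation as above involves at most $cd$ coefficients in a basis of $R'$. Together with $R$ and the earlier columns, these determine at least $md/4$ entries of $x^a$. So a dependent column satisfies
$$\operatorname{td}(x^a/R,x^1,\dots,x^{a-1})\le T-md/4+cd\le T-cm,$$
where we used $c(d+m)\le2cd\le md/4$. Hence $\Delta\ge cme$. Substituting both estimates in (7) gives $cmd\le md+c(T-c)$, which is (2). ∎

## Appendix E. Proof of Theorem 3

Set all output weights to one. For $r\in\mathbb R^T$, put $\rho_r(w)=\sum_ir_i\tanh(w^\top x_i)$. Then $r\in\ker\mathbf P$ if and only if
$$\rho_r(w_j)=0\quad\text{and}\quad\nabla\rho_r(w_j)=0\qquad(1\le j\le m).\tag{11}$$

**Part 1.** We construct one solution of (11) with $c$ independent vectors $r$, and show that it persists when $X$ is perturbed.

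The $3c$ functions $t\mapsto t^q\tanh^{(q)}(\alpha t)$, with $q\in\{0,1,2\}$ and $\alpha\in\{1,\dots,c\}$, are linearly independent. Indeed, in a non-trivial combination, take the largest $\alpha$ that occurs and then the largest $q$. No other term cancels its pole of order $q+1$ at $t=\mathrm i\pi/(2\alpha)$. So there are real $t_1,\dots,t_{3c}$ at which the evaluation matrix is invertible. Consequently there are odd functions
$$f_\beta(v)=\sum_{k=1}^{3c}\gamma_{\beta k}\tanh(t_kv),\qquad\beta=1,\dots,c,$$
with $f_\beta(\alpha)=f'_\beta(\alpha)=0$ and $f''_\beta(\alpha)=\delta_{\alpha\beta}$ for $\alpha=1,\dots,c$.

Take the $3cd$ samples $t_k\mathbf e_a$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. Let $r^\beta$ have the entry $\gamma_{\beta k}$ at $t_k\mathbf e_a$, and zero at all remaining samples. The vectors $r^1,\dots,r^c$ are independent, and
$$\rho_{r^\beta}(w)=\sum_{a=1}^df_\beta(\mathbf e_a^\top w).$$

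Split the hidden units into $c$ groups, each of size at least $\lfloor m/c\rfloor$, and let $\alpha(j)$ be the group of unit $j$. Choose independent vectors $\xi_1,\dots,\xi_m\in\{\pm1\}^d$, and set $w_j=\alpha(j)\xi_j$. This weight is admissible, every $r^\beta$ satisfies (11), and
$$\nabla^2\rho_{r^\beta}(w_j)=\delta_{\alpha(j)\beta}\operatorname{diag}(\xi_j).\tag{12}$$

Regard (11), for all $\beta$, as a system in $(W_1,r^1,\dots,r^c)$. By (12), the equations $\nabla\rho_{r^{\alpha(j)}}(w_j)=0$ have an invertible derivative in $W_1$. By (11) and (12), all other equations have zero derivative in $W_1$.

For each $\beta$, these other equations are linear in $r^\beta$, and their number is at most
$$m+(m-\lfloor m/c\rfloor)d\ \le\ (1-1/c)md+2d\ \le\ T-3cd .$$
Their coefficients are distinct entries of $P(\mathbf W,x)$, evaluated at the samples. These entries are linearly independent functions of $x$, by Proposition 1 with $h=0$ and $n_L=1$. So a generic choice of the remaining $T-3cd$ samples makes the derivative in $r^\beta$ surjective for every $\beta$.

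The derivative of the whole system is then block triangular and surjective. By the implicit function theorem, every nearby $X$ has a nearby solution. Admissibility and the independence of the $r^\beta$ are open conditions, so $\kappa\ge c$ there.

**Part 2.** Choose a set $S$ of $d+c$ samples such that $X_S$ has rank $d$. Let $V$ be its column space, and let $\mu^1,\dots,\mu^c$ be a basis of $V^\perp\subset\mathbb R^S$. Choose $m$ disjoint blocks in $S$, each of size $2c+1$. On the unit sphere of vectors supported in block $k$, the map
$$\zeta\mapsto\big(\langle\mu^\beta,\zeta\rangle,\ \langle\mu^\beta,\sinh2\zeta\rangle\big)_{\beta\le c}\in\mathbb R^{2c}$$
is continuous and odd. By the Borsuk–Ulam theorem, it has a zero $\zeta_k$.

Take an invertible $m\times m$ matrix $(\xi_{kj})$ with entries $\pm1$, and put $z^j=\sum_k\xi_{kj}\zeta_k$. These vectors are independent and lie in $V$. So $z^j=X_Sw_j$ for independent $w_1,\dots,w_m$. Since $\tanh'$ is even, the positive vector $u=\tanh'(z^j)$ does not depend on $j$.

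Set $r^\beta_i=\mu^\beta_i/u_i$ on $S$, and $r^\beta_i=0$ elsewhere. Using $\tanh(z)/\tanh'(z)=\frac12\sinh2z$, we obtain
$$\nabla\rho_{r^\beta}(w_j)=X_S^\top\mu^\beta=0,\qquad \rho_{r^\beta}(w_j)=\tfrac12\sum_k\xi_{kj}\langle\mu^\beta,\sinh2\zeta_k\rangle=0 .$$
So $r^1,\dots,r^c$ are independent vectors in the kernel. ∎
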